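# Finitely approachable B-sets need not be fast approachable

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannor and Perchet (2013) state that, in a finite game with vector payoffs, a minimal *finitely approachable B-set* is approached at rate $1/n$ in expected distance. Their condition asks that every supporting half-space, with unit normal, can be enforced either by a pure action or by a mixed action with a margin $\delta$. We give a $4\times3$ game in the plane in which this statement fails: the origin satisfies the condition and its optimal rate is $\log n/n$. We then determine what the condition does guarantee. For normalized payoffs, $I\ge4$ actions of the player and $\delta\le1/24$, the optimal worst-case Euclidean rate over compact convex targets is, up to universal constants,
$$\min\Big\{\frac1{\sqrt n},\ \frac{I+\delta^{-1}\log(2+\delta^2n)}{n}\Big\}$$
in every dimension $d\ge2$. Finally, a compact convex subset of $\mathbb R^d$ is approached at rate $1/n$ in all games where it satisfies the condition if and only if its dimension is at least $d-1$.

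## Introduction

Blackwell (1956) characterized the convex sets to which a player can drive his average payoff in a repeated game against Nature. His strategy keeps the expected distance at $O(n^{-1/2})$, with a constant that does not depend on the dimension; see Perchet (2013) for a survey. Mannor and Perchet (2013), hereafter MP, asked when this can be improved to $O(1/n)$, and called such sets *fast approachable*. They gave two geometric criteria that apply to minimal approachable sets. The first, (PAB), is Blackwell's condition in pure actions, and their Proposition 5(ii) says that it makes a polytope fast approachable. The second, (FAB), also allows mixed actions, provided that they satisfy Blackwell's inequality with a margin. Their main positive result, Theorem 6(i), says that a minimal (FAB) set is fast approachable. Its proof is only outlined.

The other $1/n$ rates that we know of concern deterministic dynamics or expected payoffs. For a point target, the pure case is close to the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005), whose constant depends on the conditioning of the vectors. Constants linear in the number of actions appear in calibration with look-ahead (Gupta and Ramdas, 2022; Arunachaleswaran et al., 2024). The closest result is due to Sandomirskiy (2018). For almost-fair repeated games with incomplete information, he bounds the total value by a multiple of the number of mixed actions that the uninformed player needs. This controls expected payoffs, whereas fast approachability concerns the expected distance of *realized* payoffs. The order $\log n/n$ also occurs in games with incomplete information, as an error term (Zamir, 1972).

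**Contributions.** We show that Theorem 6(i) of MP is false when (FAB) is read with unit normals, which is the only reading under which it differs from (PAB). The reason is that a player who must randomize is occasionally unlucky, and Nature can preserve the error that this causes. We then prove the optimal replacement. For compact convex targets and normalized payoffs, our upper bound depends only on the number of actions, the margin and the stage. Planar examples match it in all three parameters, for $I\ge4$ and $\delta\le1/24$. Last, we identify the compact convex targets for which (FAB) does imply a $1/n$ rate in every game: they are those of codimension at most one. Along the way we extend the (PAB) result from polytopes to all compact convex sets, with a dimension-free constant of optimal order.

The main tool is a reserve of past payoffs, one for each action, from which the player withdraws convex combinations. It is in the spirit of the linear-dependence arguments of Bárány and Grinberg (1981). We combine it with three known devices: tracking a sequence of target points (Bernstein and Shimkin, 2015), the hyperbolic cosine potential (Spencer, 1977) and exponential drift estimates (Hajek, 1982).

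## 1. Model and definitions

The player and Nature have finite action sets $\mathcal I$ and $\mathcal J$, with $I=|\mathcal I|$. The payoff $r:\mathcal I\times\mathcal J\to\mathbb R^d$ is extended multilinearly to mixed actions. At stage $n$ they choose $i_n$ and $j_n$ simultaneously, possibly at random, and then observe both actions. Their strategies are denoted by $\sigma$ and $\tau$. We write
$$S_n=\sum_{t\le n}r(i_t,j_t),\qquad \bar r_n=S_n/n .$$

The target $\mathcal C$ is nonempty, compact and convex. Norms and distances are Euclidean unless stated otherwise, and $n\,d_{\mathcal C}(\bar r_n)=d(S_n,n\mathcal C)$. We often use the identity $s\mathcal C+t\mathcal C=(s+t)\mathcal C$ for $s,t\ge0$. A game is *normalized* if $\|r(i,j)-c\|\le1$ for all $i,j$ and all $c\in\mathcal C$. Rescaling normalizes any game.

Following MP, $\mathcal C$ is *fast approachable* if there are $\sigma$ and $\kappa$ such that $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le\kappa/n$ for all $\tau$ and $n$. An approachable set is *minimal* if none of its proper closed subsets is approachable.

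### Pure and finite approachability

Let $h(q)=\max_{c\in\mathcal C}\langle q,c\rangle$, and define
$$\mathrm{Val}(q)=\min_{x\in\Delta(\mathcal I)}\max_{j}\langle q,r(x,j)\rangle-h(q),\qquad 
\mathrm{Val}^{\rm pure}(q)=\min_{i}\max_{j}\langle q,r(i,j)\rangle-h(q).$$
These are the quantities $\mathrm{Val}(c,q)$ and $\mathrm{Val}^{\rm pure}(c,q)$ of MP, for $q$ normal to $\mathcal C$ at $c$. Both are positively homogeneous. In a normalized game $\mathrm{Val}$ is $1$-Lipschitz, because $\mathrm{Val}(q)=\min_{x,c}\max_j\langle q,r(x,j)-c\rangle$. Blackwell's theorem says that $\mathcal C$ is approachable if and only if $\mathrm{Val}\le0$.

**Definition 1** *The set $\mathcal C$ is*

- *a purely approachable B-set (PAB) if $\mathrm{Val}^{\rm pure}(q)\le0$ for every $q$;*
- *a finitely approachable B-set with margin $\delta>0$ ($\delta$-FAB) if every unit vector $q$ satisfies $\mathrm{Val}^{\rm pure}(q)\le0$ or $\mathrm{Val}(q)\le-\delta$.*

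*It is (FAB) if it is $\delta$-FAB for some $\delta>0$.*

MP use a strict inequality, which defines the same class of (FAB) sets. They leave the normalization of $q$ implicit. Without it, homogeneity would reduce (FAB) to (PAB), whereas their Examples 3 and 4 are meant to go beyond (PAB). Proposition 2 covers that narrower reading.

### Main results

We begin with the pure case, whose proof introduces the reserve.

**Proposition 2 (Pure actions)**

*i. If $\mathcal C$ is (PAB), the player has a deterministic strategy such that, along every play, for every $n$ and in every norm,*
$$d_{\mathcal C}(\bar r_n)\le\frac{2I}{n}\max_{i,j}d_{\mathcal C}(r(i,j)).$$

*ii. For every $I\ge2$ there is a normalized $I\times3$ game in $\mathbb R^2$ in which $\{0\}$ is (PAB) and, for every $n$, Nature can guarantee $\mathbb E\|\bar r_n\|\ge\frac1{32}\min\{n^{-1/2},I/n\}$.*

With mixed actions, the $1/n$ rate can be lost.

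**Theorem 3 (Counterexample)** *Consider the game*

| | $1$ | $2$ | $3$ |
|---|---|---|---|
| $a$ | $(0,-2)$ | $(-1,2)$ | $(-1,-1)$ |
| $b$ | $(2,-1)$ | $(-2,0)$ | $(-1,-1)$ |
| $a'$ | $(0,1)$ | $(-1,1)$ | $(0,0)$ |
| $b'$ | $(1,-1)$ | $(1,0)$ | $(0,0)$ |

*in which the player chooses the row. The set $\{0\}$ is minimal and $\frac18$-FAB. There are $\kappa_0>0$ and one strategy $\tau$ of Nature such that*
$$\mathbb E_{\sigma,\tau}\|\bar r_n\|\ge\kappa_0\frac{\log(n+1)}n\qquad\text{for all }\sigma\text{ and all }n\ge1 .$$
*The player can guarantee $O(\log(n+1)/n)$.*

The lower bound therefore holds even if the player knows the horizon and Nature does not. To state the general rate, set
$$\Psi(I,\delta,n)=\min\Big\{\frac1{\sqrt n},\ \frac{I+\delta^{-1}\log(2+\delta^2n)}n\Big\}.$$

**Theorem 4 (Optimal worst-case rate)**

*i. Let $\mathcal C$ be $\delta$-FAB in a normalized game of any dimension, with $\delta\le1$. The player has a strategy $\sigma$ such that $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le8\,\Psi(I,\delta,n)$ for all $\tau$ and $n$.*

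*ii. There is a universal $\kappa_1>0$ with the following property. For all $I\ge4$, $\delta\in(0,1/24]$ and $n\ge1$, there is a normalized $I\times3$ game in $\mathbb R^2$ in which $\{0\}$ is $\delta$-FAB and Nature can guarantee $\mathbb E\|\bar r_n\|\ge\kappa_1\Psi(I,\delta,n)$.*

Whether the logarithm can occur for a given target depends only on its affine dimension.

**Theorem 5 (Codimension threshold)** *Let $\mathcal C\subset\mathbb R^d$ be nonempty, compact and convex.*

*i. If $\dim\mathcal C\ge d-1$, then $\mathcal C$ is fast approachable in every finite game in which it is (FAB).*

*ii. If $\dim\mathcal C\le d-2$, there is a finite game in which $\mathcal C$ is (FAB) and its optimal rate is $\Theta(\log n/n)$. If $\mathcal C$ is a polytope, the game can be chosen so that $\mathcal C$ is also minimal.*

For a fixed game and $n\to\infty$, the guarantees are as follows.

| Type of set | (PAB) | (FAB), $\dim\mathcal C\ge d-1$ | (FAB), $\dim\mathcal C\le d-2$ |
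|---|---|---|---|
| Rate | $O(I/n)$ on every play | $O(1/n)$ | $O(\log n/n)$, tight in some games |

## 2. Purely approachable sets: Proof of Proposition 2

### 2.1. Proof of the first claim

Let $R_i=\mathrm{conv}\{r(i,j):j\in\mathcal J\}$. The *reserve* consists of a mass $\lambda_i\in[0,2)$ and a point $s_i\in R_i$ for each action $i$. All masses are initially zero. The player uses two moves.

- **Refill.** If $\lambda_i<1$ for some $i$, he plays $i$ at the next stage and receives a payoff $z$. He replaces $s_i$ by $(\lambda_is_i+z)/(\lambda_i+1)$ and $\lambda_i$ by $\lambda_i+1$.
- **Withdrawal.** If all masses are at least $1$, he chooses $x\in\Delta(\mathcal I)$ and replaces each $\lambda_i$ by $\lambda_i-x_i$. The *output* is $v=\sum_ix_is_i$. No stage is played.

Each withdrawal lowers the total mass by one, so only finitely many occur between two stages. After $n$ stages and $k$ outputs $v_1,\dots,v_k$,
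$$S_n=\sum_{l\le k}v_l+\sum_i\lambda_is_i,\qquad n=k+\sum_i\lambda_i. \tag{1}$$

If $\mathcal C$ is (PAB), then $\mathrm{conv}\{s_i\}$ meets $\mathcal C$. Otherwise, strict separation would give $q$ with $\langle q,s_i\rangle>h(q)$ for every $i$, and hence $\mathrm{Val}^{\rm pure}(q)>0$. So every output can be chosen in $\mathcal C$. By (1) and the convexity of $d_{\mathcal C}$, in any norm,
$$d(S_n,n\mathcal C)\le\sum_i\lambda_i\,d_{\mathcal C}(s_i)\le2I\max_{i,j}d_{\mathcal C}(r(i,j)).\qquad\blacksquare$$

### 2.2. Proof of the second claim

Let $\alpha=\pi/I$. Let $e_i$ be the unit vector at angle $2\alpha i$, and let $e_i^\perp$ be its rotation by $\pi/2$. Nature has actions $+$, $-$ and $0$, with
$$r(i,\pm)=-\sin\alpha\;e_i\pm\cos\alpha\;e_i^\perp,\qquad r(i,0)=0 .$$
Every unit vector $q$ makes an angle $\varphi\in[0,\alpha]$ with some $e_i$. Then $\langle q,r(i,\pm)\rangle\le\sin(\varphi-\alpha)\le0$, so $\{0\}$ is (PAB).

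Fix $n$ and put $L=\min\{I,\sqrt n\}/16$. Nature plays $+$ or $-$ uniformly until the first stage $T$ at which $\|S_T\|\ge L$, and plays $0$ afterwards. Up to stage $T$, the conditional expected increase of $\|S_t\|^2$ is at least $1-2\alpha L\ge1/2$. Since $\|S_{n\wedge T}\|\le L+1$, we obtain $\mathbb E[n\wedge T]\le2(L+1)^2$.

If $n\ge16$, then $L+1\le5\sqrt n/16$, so $\mathbb P(T>n)\le2(L+1)^2/n<1/2$. If $n<16$, then $L<1$ and $T=1$. In both cases $\mathbb E\|S_n\|\ge L/2$. ∎

## 3. The counterexample: Proof of Theorem 3

We study a family of games, which will also give the dependence on the margin. For $\varepsilon\in(0,1]$, let $G_\varepsilon$ be the game of Theorem 3 with two entries changed:
$$r(a,1)=(0,-1-\varepsilon),\qquad r(b,2)=(-1-\varepsilon,0).$$
Thus $G_1$ is the game of the theorem. Define
$$g_\varepsilon(n)=\min\{\sqrt n,\ \varepsilon^{-1}\log(2+\varepsilon^2n)\}.$$
This function is nondecreasing in $n$. It satisfies $g_\varepsilon(4n)\le3g_\varepsilon(n)$, and $g_{t\varepsilon}(n)\ge g_\varepsilon(n)/t$ for $t\ge1$.

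### 3.1. The origin is finitely approachable

**Lemma 6** *In $G_\varepsilon$, the set $\{0\}$ is $(\varepsilon/8)$-FAB.*

**Proof.** The game is invariant under exchanging simultaneously the two coordinates, the rows $a\leftrightarrow b$ and $a'\leftrightarrow b'$, and the columns $1\leftrightarrow2$. So let $q=(q_1,q_2)$ be a unit vector with $q_1\ge q_2$. In each case we list the projected payoffs against the three columns.

If $q_2\le0$, row $a'$ gives $q_2$, $q_2-q_1$ and $0$. All are nonpositive.

If $0<q_2\le q_1/2$, row $a$ gives $-(1+\varepsilon)q_2$, $2q_2-q_1$ and $-q_1-q_2$. All are nonpositive.

If $q_1/2<q_2\le q_1$, play $a$ with probability $q_1^2$ and $b$ with probability $q_2^2$. This gives
$$-q_2(q_1-q_2)^2-\varepsilon q_1^2q_2,\qquad -q_1(q_1-q_2)^2-\varepsilon q_1q_2^2,\qquad -q_1-q_2 .$$
Here $q_1\ge1/\sqrt2$ and $q_2^2>1/5$, so $q_1^2q_2\ge q_1q_2^2>1/8$. All three numbers are below $-\varepsilon/8$. ∎

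### 3.2. Creating an error and preserving it

Consider the linear forms $\ell_1(z)=z_1$, $\ell_2(z)=z_2$ and $\ell_3(z)=-z_1-z_2$. Let $\psi=\max_j\ell_j$, so that $\psi(z)\le\sqrt2\,\|z\|$. Two properties can be read off the matrix.

- **(H)** For every row $i$ and column $j$, we have $\ell_j(r(i,j))\ge0$.
- **(P)** For every row, one of columns $1$ and $2$ gives a payoff whose coordinates sum to $1$. The other gives a sum of at least $-1-\varepsilon$.

The *threshold strategy with level $L$* acts as follows when the current total payoff is $S$. If $\psi(S)<L$, Nature chooses uniformly between columns $1$ and $2$. Otherwise she plays a column $j$ with $\ell_j(S)\ge L$. By (H), once the inequality $\psi(S)\ge L$ holds, it persists as long as she follows this strategy.

**Lemma 7** *There is a universal $\kappa_2>0$ such that, for all $\varepsilon\in(0,1]$ and $N\ge1$, some level $L=L(\varepsilon,N)\ge\kappa_2\,g_\varepsilon(N)$ has the following property. From any history and against any strategy of the player, $N$ stages of the threshold strategy end with $\psi(S)\ge L$ with probability at least $1/16$.*

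**Proof.** Set
$$m=\min\big\{N,\max\{1,\lfloor(4\varepsilon)^{-2}\rfloor\}\big\},\quad K=\lfloor N/m\rfloor,\quad k=\max\{1,\lfloor\log_{32}K\rfloor\},\quad L=\frac{k\sqrt m}{12}.$$
If $m=N$, then $L\ge\sqrt N/12$. Otherwise $\varepsilon^{-2}/32\le m\le\varepsilon^{-2}$, so $K\ge\max\{1,\varepsilon^2N-1\}$ and
$$k\ge\tfrac13\log_{32}(32K)\ge\tfrac13\log_{32}(2+\varepsilon^2N).$$
In both cases $L\ge\kappa_2\,g_\varepsilon(N)$ for a universal $\kappa_2$.

Let Nature toss a fair coin between columns $1$ and $2$ at every stage, whether or not she uses it. Put $\xi_t=1$ if the coin selects the column that gives the sum $1$ against $i_t$ in (P), and $\xi_t=-1$ otherwise. The coin is independent of the past and of $i_t$. Hence the $\xi_t$ are independent fair signs, whatever the player does. Let $\zeta_t=1$ if $\xi_t=1$, and $\zeta_t=-1-\varepsilon$ otherwise.

Suppose that $\psi(S)<L$ at the end. Then $\psi(S)<L$ throughout, and Nature used all her coins. The sum of the coordinates of $S$ stayed in $(-L,2L)$, and by (P) it increased by at least $\zeta_t$ at stage $t$. Consequently, on this event,
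$$\sum_{t\in A}\zeta_t<3L\quad\text{for every interval }A\text{ of these }N\text{ stages}. \tag{2}$$

Split the first $Km$ stages into $K$ blocks of length $m$. Call a block *good* if the sum of its $\zeta_t$ is at least $\sqrt m/4$. If $m=1$, a block is good with probability $1/2$. If $m>1$, then $\varepsilon m\le\sqrt m/4$, so it suffices that the sum $X$ of its signs be at least $\sqrt m/2$. We have $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$. The Paley–Zygmund inequality and symmetry then give $\mathbb P(X\ge\sqrt m/2)\ge3/32$. The blocks are therefore good independently, each with probability at least $1/16$.

A run of $k$ consecutive good blocks contradicts (2). If $k=1$, such a run exists with probability at least $1/16$. If $k>1$, then $K\ge32^k$, and there are at least $16^k$ disjoint groups of $k$ consecutive blocks. Each group is entirely good with probability at least $16^{-k}$. So a run exists with probability at least $1-1/e$. ∎

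### 3.3. One strategy for all stages

Nature privately draws $\chi\in\{0,1\}$ uniformly. For each $\nu\ge0$ with $\nu\equiv\chi\pmod2$, she uses the threshold strategy with level $L(\varepsilon,2^\nu)$ on stages $2^\nu,\dots,2^{\nu+2}-1$. If $\chi=1$, she plays arbitrarily at stage $1$. By Kuhn's theorem, this is equivalent to a behavioral strategy $\tau$.

Given $n\ge2$, choose $\nu$ with $2^{\nu+1}\le n<2^{\nu+2}$. For $n=1$, take $\nu=0$. With probability $1/2$ we have $\chi\equiv\nu$. In that case the threshold strategy with level $L(\varepsilon,2^\nu)$ has been in use for at least $2^\nu$ stages by stage $n$. Lemma 7 gives, for all $\sigma$ and $n$,
$$\mathbb E_{\sigma,\tau}\|S_n\|\ge\frac{L(\varepsilon,2^\nu)}{32\sqrt2}\ge\frac{\kappa_2}{96\sqrt2}\,g_\varepsilon(n). \tag{3}$$

Taking $\varepsilon=1$ proves the lower bound of Theorem 3. An approachable singleton is minimal. The upper bound follows, after rescaling, from Theorem 4(i), which we prove next. ∎

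## 4. The optimal rate: Proof of Theorem 4

In Sections 4.1 and 4.2 the game is normalized, $\mathcal C$ is $\delta$-FAB with $\delta\le1$, and $\gamma\in(0,\delta/3]$.

### 4.1. Making progress in every direction

A pure action may satisfy Blackwell's inequality with no margin at all. The reserve turns it into a move whose margin is proportional to its length.

**Lemma 8** *Let $q$ be a unit vector with $\mathrm{Val}(q)>-\gamma$, and let $s_i\in R_i$ for each $i$. There are $x\in\Delta(\mathcal I)$ and $c\in\mathcal C$ such that $u=\sum_ix_is_i-c$ satisfies $\langle q,u\rangle\le-\gamma\|u\|$.*

**Proof.** If $\|p-q\|\le\gamma$, then
$$\mathrm{Val}(p)>-2\gamma\ge-\delta(1-\gamma)\ge-\delta\|p\| .$$
The (FAB) condition forces $\mathrm{Val}^{\rm pure}(p)\le0$, so $\langle p,s_i\rangle\le h(p)$ for some $i$. With $U=\mathrm{conv}\{s_i\}-\mathcal C$, this shows that
$$\max_{\|p-q\|\le\gamma}\ \min_{u\in U}\ \langle p,u\rangle\le0 .$$
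Both sets are compact and convex. The minimax theorem gives $u\in U$ with $\langle q,u\rangle+\gamma\|u\|\le0$. ∎

We now replace the stages of the game by *steps*, in each of which the player chooses a direction.

**Lemma 9** *Fix any rule that selects a unit vector $q_k$ as a function of $(v_l,c_l)_{l<k}$. The player has a strategy that, against any $\tau$, produces points $v_k\in\mathrm{conv}\{r(i,j)\}$ and $c_k\in\mathcal C$, adapted to a filtration $(\mathcal F_k)$, with the following properties. Write $u_k=v_k-c_k$ and $X_k=\sum_{l\le k}v_l$.*

*(a) If $\mathrm{Val}(q_k)\le-\gamma$ (a* mixed step*), then $\mathbb E[\langle q_k,u_k\rangle\mid\mathcal F_{k-1}]\le-\gamma$.*

*(b) If $\mathrm{Val}(q_k)>-\gamma$ (a* pure step*), then $\langle q_k,u_k\rangle\le-\gamma\|u_k\|$.*

*(c) For every $n$, $d(S_n,n\mathcal C)\le4I+d(X_n,n\mathcal C)$.*

**Proof.** Before each step, the player refills the reserve until all masses are at least $1$. This takes at most $I$ stages.

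At a mixed step, he plays one stage with a mixed action that attains $\mathrm{Val}(q_k)$. The realized payoff is the output $v_k$, and it does not enter the reserve. He takes $c_k$ with $\langle q_k,c_k\rangle=h(q_k)$.

At a pure step, he makes the withdrawal given by Lemma 8. Its output is $v_k$, and $c_k$ is the point of $\mathcal C$ given by that lemma.

Let $\mathcal F_k$ record everything up to the end of step $k$. Properties (a) and (b) hold by construction.

The identities (1) remain valid. If $k$ steps have been completed at the end of stage $n$, they give $0\le n-k\le2I$ and $d(S_n,n\mathcal C)\le2I+d(X_k,k\mathcal C)$. For every $c\in\mathcal C$, normalization gives $\|X_k-kc\|\le\|X_n-nc\|+(n-k)$. This proves (c). ∎

### 4.2. Proof of the upper bound

Take $\gamma=\delta/3$. Let $W_k=\sum_{l\le k}u_l$ and $q_k=W_{k-1}/\|W_{k-1}\|$, with an arbitrary unit vector when $W_{k-1}=0$. Then $d(X_n,n\mathcal C)\le\|W_n\|$. Since $\|u_k\|\le1$, both types of step satisfy
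$$\mathbb E[\langle q_k,u_k\rangle\mid\mathcal F_{k-1}]\le-\gamma\,\mathbb E[\|u_k\|\mid\mathcal F_{k-1}]. \tag{4}$$

Let $F(W)=\cosh(\gamma\|W\|)$. The eigenvalues of its Hessian are at most $\gamma^2F(W)$, and $F$ grows by a factor of at most $e^\gamma<2$ over a unit distance. With $w=\|W_{k-1}\|$, Taylor's formula gives
$$F(W_k)\le F(W_{k-1})+\gamma\sinh(\gamma w)\langle q_k,u_k\rangle+\gamma^2\cosh(\gamma w)\|u_k\| .$$
By (4), the conditional expected increase of $F$ is at most $\gamma^2(\cosh\gamma w-\sinh\gamma w)\le\gamma^2$. Hence $\mathbb EF(W_n)\le1+\gamma^2n$, and Jensen's inequality yields
$$\mathbb E\|W_n\|\le\gamma^{-1}\operatorname{arcosh}(1+\gamma^2n)\le\min\big\{\sqrt{2n},\ \gamma^{-1}\log(2+2\gamma^2n)\big\}\le3g_\delta(n).$$
By Lemma 9(c), this strategy guarantees $\mathbb E\,d(S_n,n\mathcal C)\le4I+3g_\delta(n)$.

It remains to treat the early stages. During the first $I^2$ stages the player uses the following form of Blackwell's strategy. Let $W$ be the sum of the past differences $r(i_t,j_t)-c_t$. He plays a mixed action attaining $\mathrm{Val}(W)\le0$, and chooses the next $c_t\in\mathcal C$ to maximize $\langle W,\cdot\rangle$. Then $\mathbb E\|W\|^2$ grows by at most $1$ per stage, so $\mathbb E\,d(S_n,n\mathcal C)\le\sqrt n$. For $n\le I^2$, this equals $n\Psi(I,\delta,n)$.

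After stage $I^2$ he starts the strategy above afresh. The errors of the two periods add, so for $n>I^2$,
$$\mathbb E\,d(S_n,n\mathcal C)\le5I+3g_\delta(n)\le8\,n\Psi(I,\delta,n).\qquad\blacksquare$$

### 4.3. Proof of the lower bound

Divide the payoffs of $G_{24\delta}$ by $3$, and duplicate rows to obtain $I$ actions. This game is normalized, and $\{0\}$ is $\delta$-FAB by Lemma 6. By (3), Nature forces $\mathbb E\|S_n\|$ to be at least a universal multiple of $g_{24\delta}(n)\ge g_\delta(n)/24$.

In the game of Proposition 2(ii), the set $\{0\}$ is (PAB), hence $\delta$-FAB. There Nature forces $\mathbb E\|S_n\|\ge\min\{I,\sqrt n\}/32$. Since
$$n\Psi(I,\delta,n)\le\min\{I,\sqrt n\}+g_\delta(n),$$
one of these two games has the required property. ∎

## 5. The role of the codimension: Proof of Theorem 5

Translate $\mathcal C$ and the payoffs so that $0$ lies in the relative interior of $\mathcal C$. Let $V=\operatorname{span}\mathcal C$. Choose $\rho>0$ such that $\mathcal C$ contains every point of $V$ of norm at most $\rho$.

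### 5.1. Proof of the first claim

The proof has two parts. We first show that each mixed step creates some room inside $\mathcal C$, and that this room absorbs the errors parallel to $V$. We then control the remaining error, which is essentially one-dimensional.

Normalize the game and assume $\delta\le1$. Normalization implies $\|c\|\le2$ on $\mathcal C$. If $V\ne\mathbb R^d$, let $e$ be a unit normal to $V$. Choose $\gamma\in(0,\delta/3]$ such that, when $e$ exists, $-\gamma$ differs from $\mathrm{Val}(e)$ and $\mathrm{Val}(-e)$. Put $\eta=\gamma/2$ and $\beta=\gamma\rho/4$. All constants below are independent of $\tau$ and $k$.

We use Lemma 9 with one change in the accounting. At each mixed step, replace $c_k$ by $(1-\gamma/4)c_k\in\mathcal C$, and redefine $u_k=v_k-c_k$ accordingly. We still have $\|u_k\|\le1$, and now
$$\mathbb E[\langle q_k,u_k\rangle\mid\mathcal F_{k-1}]\le-\eta\ \text{ at mixed steps},\qquad\langle q_k,u_k\rangle\le-\eta\|u_k\|\ \text{ at pure steps}. \tag{5}$$

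Set $B_0=1+1/\eta$, $\Lambda=2/\eta$ and $B=B_0+\Lambda/\beta+2$. Let $\Pi$ be the Euclidean projection onto the cylinder
$$\mathcal K=\{W\in\mathbb R^d:\ \text{the component of }W\text{ in }V\text{ has norm at most }B\}.$$
Starting from $W_0=0$, define
$$q_k=\frac{W_{k-1}}{\|W_{k-1}\|},\qquad W_k=\Pi(W_{k-1}+u_k),\qquad y_k=W_{k-1}+u_k-W_k ,$$
with $q_k$ arbitrary when $W_{k-1}=0$. Write $w=\|W_{k-1}\|$. The following facts are immediate from the definition of $\Pi$:

- $y_k\in V$ and $\|y_k\|\le\|u_k\|$;
- $y_k=0$ unless $w>B-1$;
- $\|W_k-W_{k-1}\|\le1$.

Moreover, for $w\ge1/\eta$,
$$\|W_k\|\le\|W_{k-1}+u_k\|\le w+\langle q_k,u_k\rangle+\frac{\|u_k\|^2}{2w}\le w+\langle q_k,u_k\rangle+\frac\eta2\|u_k\|. \tag{6}$$

Let $M_k$ be the number of mixed steps among the first $k$. Then $\sum_{l\le k}c_l\in(k-\gamma M_k/4)\,\mathcal C$. Every vector of $V$ of norm at most $\beta M_k$ belongs to $(\gamma M_k/4)\,\mathcal C$. Since $X_k=\sum_{l\le k}c_l+W_k+\sum_{l\le k}y_l$, it follows that
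$$d(X_k,k\mathcal C)\le\Big(\sum_{l\le k}\|y_l\|-\beta M_k\Big)^++\|W_k\|. \tag{7}$$
By Lemma 9(c), it suffices to bound the expectations of these two terms.

**First part.** Define $\phi(0)=0$ and $\phi'(t)=\min\{\Lambda,\beta(t-B_0)^+\}$, and let $\Phi(W)=\phi(\|W\|)$. The function $\Phi$ is $\Lambda$-Lipschitz. Its gradient is $\beta$-Lipschitz, because $\phi''(t)$ and $\phi'(t)/t$ lie in $[0,\beta]$. Also $\Phi(\Pi W)\le\Phi(W)$, and $\phi'=\Lambda$ on $[B-2,\infty)$. Consider
$$N_k=\Phi(W_k)+\sum_{l\le k}\|y_l\|-\beta M_k .$$

At a pure step, $N_k\le N_{k-1}$. Indeed, there are three cases.

- If $w<1/\eta$, then $\Phi$ remains zero and $y_k=0$.
- If $1/\eta\le w\le B-1$, then $\|W_k\|\le w$ by (5) and (6), and $y_k=0$.
- If $w>B-1$, the norm decreases by at least $\eta\|u_k\|/2$ and stays above $B-2$. So $\Phi$ decreases by at least $\|u_k\|\ge\|y_k\|$.

At a mixed step, $|N_k-N_{k-1}|\le H:=\Lambda+1+\beta$, and
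$$\mathbb E[N_k-N_{k-1}\mid\mathcal F_{k-1}]\le-\eta\phi'(w)+\frac\beta2+\mathbf 1\{w>B-1\}-\beta\le-\frac\beta2 .$$

Let $\theta=\beta/(2H^2)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ shows that $e^{\theta N_k}$ is a supermartingale. Hence $\mathbb EN_k^+\le\theta^{-1}\mathbb Ee^{\theta N_k}\le\theta^{-1}$. Since $\Phi\ge0$, this bounds the first term of (7).

**Second part.** If $V=\mathbb R^d$, then $\|W_k\|\le B$ and we are done. Otherwise, the direction of a distant point of $\mathcal K$ is close to $e$ or to $-e$. By the continuity of $\mathrm{Val}$ and the choice of $\gamma$, there is $B'\ge B+3$ such that, when $\|W_{k-1}\|>B'$, the type of step $k$ depends only on the sign of $\langle W_{k-1},e\rangle$.

Fix a sign. Let $Z_k=\max\{B',\|W_k\|\}$ if $\langle W_k,e\rangle$ has this sign, and $Z_k=B'$ otherwise. Since $W$ moves by at most $1$ per step and stays in $\mathcal K$, two facts hold:

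- if $Z_{k-1}=B'$, then $Z_k\le B'+1$;
- if $Z_{k-1}>B'$, then $\langle W_k,e\rangle$ still has the chosen sign.

Suppose that the distant steps on this side are pure. By (5) and (6) they do not increase the norm, so $Z_k\le B'+1$ for all $k$.

Suppose instead that they are mixed. By (5) and (6), such a step changes the norm by at most $-\eta/2$ in conditional expectation, and by at most $1$ in absolute value. With $\mu=\eta/4$, the inequality $e^t\le1+t+t^2$ gives
$$\mathbb Ee^{\mu Z_k}\le\Big(1-\frac{\eta^2}{16}\Big)\mathbb Ee^{\mu Z_{k-1}}+e^{\mu(B'+1)} .$$
By induction, $\mathbb Ee^{\mu Z_k}\le16\eta^{-2}e^{\mu(B'+1)}$.

In either case $\mathbb EZ_k$ is bounded. The norm $\|W_k\|$ is at most the sum of the variables $Z_k$ for the two signs. This bounds the second term of (7). ∎

### 5.2. Proof of the second claim

Write $\mathbb R^d$ as an orthogonal sum $V\oplus\mathbb R^2\oplus\mathbb R^m$, with $m\ge0$. Let $E$ consist of the standard basis vectors of $\mathbb R^m$ and their opposites, with $E=\{0\}$ if $m=0$. Let $\mathcal V$ be the set of vertices of $\mathcal C$ if it is a polytope, and $\mathcal V=\{0\}$ otherwise. Denote the payoff of $G_1$ by $r^1$.

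The player's actions are the pairs $(i,t)$, where $i$ is a row of $G_1$ and $t\in E$. Nature's actions are $1$, $2$ and the pairs $(3,v)$ with $v\in\mathcal V$. The payoffs are
$$r\big((i,t),j\big)=\big(0,\,r^1(i,j),\,t\big)\quad(j=1,2),\qquad r\big((i,t),(3,v)\big)=\big(v,\,r^1(i,3),\,t\big).$$

*The set is (FAB).* Let $q=(p,z,o)$ be a unit vector. Then $h(q)=h(p)\ge\rho\|p\|$. Choose $t\in E$ with $\langle o,t\rangle=-\|o\|_\infty$. If the row is drawn from $x$, the projected payoff minus $h(q)$ is at most
$$\langle z,r^1(x,j)\rangle-\rho\|p\|-\|o\|_\infty\quad\text{against }j=1,2,\qquad\langle z,r^1(x,3)\rangle-\|o\|_\infty\quad\text{against }(3,v).$$

The payoffs of row $a'$ have norm at most $\sqrt2$, and $r^1(a',3)=0$. Thus $\mathrm{Val}^{\rm pure}(q)\le0$ whenever $\sqrt2\|z\|\le\rho\|p\|+\|o\|_\infty$. Because $\|p\|^2+\|o\|^2=1-\|z\|^2$, there is $\omega>0$ such that this holds for all unit $q$ with $\|z\|<\omega$.

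If $\|z\|\ge\omega$, then $\mathrm{Val}(q)$ and $\mathrm{Val}^{\rm pure}(q)$ are at most the corresponding values of $G_1$ in direction $z$. Lemma 6 gives $\mathrm{Val}^{\rm pure}(q)\le0$ or $\mathrm{Val}(q)\le-\omega/8$. So $\mathcal C$ is $(\omega/8)$-FAB.

*The rate.* The distance from $\bar r_n$ to $\mathcal C$ is at least the norm of its component in $\mathbb R^2$. Nature follows the strategy of Section 3.3 on this component, with a fixed action $(3,v)$ in place of column $3$. Inequality (3) gives the lower bound $\Omega(\log n/n)$. Theorem 4(i), after rescaling, gives the matching upper bound.

*Minimality.* Let $\mathcal C$ be a polytope and let $c\in\mathcal C$. Write $c$ as a convex combination of the vertices, and let Nature draw the actions $(3,v)$ independently with these weights. The component of $\bar r_n$ in $V$ then converges to $c$ almost surely. Hence every closed approachable subset of $\mathcal C$ contains $c$. ∎

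## 6. Conclusion

The outline of Theorem 6(i) in MP rests on the fact that a margin makes a large fluctuation unlikely at any given stage. This does not suffice, because Nature can choose the stage adaptively. In $G_1$, the player must randomize in the direction $(1,1)$. A fluctuation of size $L$ in that direction appears after exponentially many trials in $L$, and Nature can then preserve it in the direction $(1,0)$ or $(0,1)$. This requires two dimensions transverse to the target. Errors parallel to the target are absorbed by the room that the margin creates.

Theorems 4 and 5 settle what (FAB) guarantees, both in the worst case and for each compact convex target. They do not say which individual (FAB) games of codimension at least two are fast; some are, by Proposition 2. We have also not determined the best constant in Theorem 5(i). Nothing here contradicts Proposition 5 of MP or their lower bound, Theorem 6(ii).
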